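# Solution Existence and Domination in Systems of Bifunction-Set Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that a system of arbitrarily many bifunction-set optimization problems has a solution, if each decision set is compact, convex and metrizable, and the data satisfy conditions of convexity, semicontinuity and compactness, together with the usual diagonal condition. The ordering cones are arbitrary closed convex cones of locally convex spaces. Under the same assumptions, the closure of the solution set has a domination property. The tool is a new intersection theorem for sets that are not closed. It also extends the Gale–Mas-Colell fixed point theorem to arbitrary products of compact convex sets, both for convex-valued maps with open lower sections in Hausdorff topological vector spaces and for lower semicontinuous convex-valued maps with finite-dimensional factors.

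**Keywords** Bifunction-set optimization · Ky Fan inequality · Efficient solution · Domination property · Gale–Mas-Colell theorem

**Mathematics Subject Classification** 90C29 · 49J40 · 47H10 · 91A07

## 1 Introduction

A decision is minimal in set optimization when every decision that is at least as good is equivalent to it. Minimal decisions exist under compactness and semicontinuity assumptions (Theorems 4.1 and 4.3 of [1]). The domination property, which says that each decision is weakly improved by a minimal one, is given in Theorem 5.8 of [2]. These results rest on transitivity. Vector versions of the Ky Fan inequality [3] lack transitivity, and their efficient solutions are usually obtained by scalarization. A continuous strongly monotonic function is assumed in [4,5], and a base of the ordering cone in [6].

Sach [7] placed both kinds of problems in one model, the bifunction-set optimization problem. His Theorem 3.1 needs no scalarizing function. However, apart from a degenerate case, its proof produces one decision that is at least as good as all members of an auxiliary set. Such a decision seldom exists when the criteria conflict.

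The difficulty is that a solution in [7] is defined by implications between closed conditions. Each implication describes the union of an open set and a closed set, so the finite intersection property no longer gives a common point. With countably many convex criteria, a weighted sum avoids this difficulty. It cannot be avoided in this way for systems with an arbitrary index set. For these, existence is known for scalar games [8] and for weak solutions [9,10], where the relevant sets are closed. Efficient equilibria are obtained in [11–13] by giving each player a scalar payoff. But if a player has one criterion for each of uncountably many opponents, then the map of efficient replies may contain no upper semicontinuous map with nonempty values (Example 3.1). Moreover, solvability for every countable set of criteria does not in general imply solvability (Example 3.2).

The same difficulty appears in the theorem of Gale and Mas-Colell [14]. It gives a point $x$ of a finite product such that, for each $i$, either $\Phi_i(x)=\emptyset$ or $x_i\in\Phi_i(x)$. For arbitrary products, this is known when one of the two alternatives is excluded in advance [15–17]. The extensions known to us that keep both alternatives rely on selections over the open sets $\operatorname{dom}\Phi_i$, and hence on their paracompactness (see [18,19]).

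This paper proves an intersection theorem that preserves such implications (Theorem 3.1). We use it to obtain the Gale–Mas-Colell alternative for convex-valued maps with open lower sections on any product of compact convex sets (Theorem 3.2). We then prove solution existence for any system of convex, semicontinuous bifunction-set problems whose individual decision sets are compact, convex and metrizable, together with a domination property for the closure of the solution set (Theorem 3.3). In particular, every game with compact metric action sets and continuous criteria has an efficient equilibrium in mixed strategies, however many players and criteria there are.

## 2 Preliminaries

Let $C$ be a closed convex cone of a Hausdorff locally convex space $Y$, and let $C^+$ be the set of continuous linear functionals that are nonnegative on $C$. For nonempty sets $A_1,A_2\subset Y$, the relations of [1] are

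$$A_1\le^u A_2\iff A_1\subset A_2-C,\qquad A_1\le^l A_2\iff A_2\subset A_1+C.$$

We write cl for closure and ri for relative interior. A polytope is the convex hull of a nonempty finite set. For a set-valued map $G$, we put $\operatorname{dom}G:=\{z:G(z)\ne\emptyset\}$. The lower sections of $G$ are the sets $\{z:y\in G(z)\}$.

**Definition 2.1** (see [20]) Let $G:Z\rightrightarrows Y$ be a map with nonempty values on a topological space $Z$.

(i) $G$ is $(-C)$-usc, if and only if, for each $z_0$ and each open set $W\supset G(z_0)$, we have $G(z)\subset W-C$ for all $z$ near $z_0$.

(ii) $G$ is $(-C)$-lsc, if and only if, for each $z_0$ and each open set $W$ meeting $G(z_0)$, the set $G(z)$ meets $W+C$ for all $z$ near $z_0$.

For $C=\{0\}$ we say usc and lsc. We use these two terms also for maps that may have empty values.

**Definition 2.2** A map $G$ with nonempty values in $Y$, defined on a convex set, is $u$-convex, if and only if

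$$G(t\eta_1+(1-t)\eta_2)\le^u tG(\eta_1)+(1-t)G(\eta_2)$$

for all $\eta_1,\eta_2$ and $t\in\,]0,1[$. It is $u$-concave, if and only if this holds with the two sides exchanged.

**Lemma 2.1** *Let $G$ have nonempty values, let $\ell\in C^+$, and put $s(z):=\sup\ell(G(z))$.*

(i) *If $G$ is compact-valued and $(-C)$-usc, then $s$ is finite and upper semicontinuous. If $G$ is $(-C)$-lsc, then $s$ is lower semicontinuous.*

(ii) *If $A_1\le^uA_2$, then $\sup\ell(A_1)\le\sup\ell(A_2)$. Hence $s$ is convex if $G$ is $u$-convex, and concave if $G$ is $u$-concave.*

(iii) *If $A_2-C$ is closed and convex, and $\sup\ell(A_1)\le\sup\ell(A_2)$ for all $\ell\in C^+$, then $A_1\le^uA_2$.*

*Proof* For (i), take $W=\{\ell<r\}$ and $W=\{\ell>r\}$ in Definition 2.1. Statement (ii) is immediate. For (iii), a point of $A_1$ outside $A_2-C$ could be strictly separated from this set. The separating functional is bounded above on $A_2-C$, so it belongs to $C^+$, a contradiction. □

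The next lemma is a case of Michael's selection theorem [21].

**Lemma 2.2** *Let $L$ be a compact Hausdorff space, let $G:L\rightrightarrows\mathbb R^n$ be lsc with nonempty closed convex values, and let $v\in G(z_0)$. Then $G$ has a continuous selection $\sigma$ with $\sigma(z_0)=v$.*

## 3 Existence Results for Systems of Bifunction-Set Optimization Problems

Throughout this section, $I$ is an arbitrary nonempty set. For $i\in I$, let $K_i$ be a nonempty compact convex subset of a Hausdorff topological vector space. The set $K:=\prod_{i\in I}K_i$ carries the product topology. Let $C_i$ be a closed convex cone of a Hausdorff locally convex space $Y_i$, and let $F_1^i,F_2^i:K\times K_i\rightrightarrows Y_i$ have nonempty values. We study the following system.

**Problem (S-BSOP):** Find $x\in K$ such that, for all $i\in I$ and $\eta\in K_i$,

$$F_1^i(x,\eta)\le^uF_2^i(x,\eta)\ \Longrightarrow\ F_2^i(x,\eta)\le^uF_1^i(x,\eta).\tag{1}$$

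Its solution set is denoted by Sol. If $I$ is a singleton, this is Problem (u-BSOP) of [7].

We begin with the intersection theorem. In our main application, $h_i$ is a scalarization of the $i$-th problem, and $S_i(h_i)$ is its solution set. The set $U_{in}$ is where a certain kind of improvement is possible, and $G_{in}(h_i)$ is where $h_i$ detects it. No single $h_i$ needs to detect it on all of $U_{in}$.

**Theorem 3.1** *Let $Z$ be a compact Hausdorff space. For each $i\in I$, let $H_i$ be a nonempty metric space, let $S_i:H_i\rightrightarrows Z$ have closed graph, and let $N_i$ be a nonempty countable set. If $N_i$ is infinite, let $H_i$ be complete. For $n\in N_i$, let $U_{in}\subset Z$ be open, and let $G_{in}:H_i\rightrightarrows Z$ be any map. Assume that*

(i) *$S(h):=\bigcap_{i\in I}S_i(h_i)$ is nonempty for all $h\in H:=\prod_{i\in I}H_i$;*

(ii) *for all $i\in I$, $n\in N_i$ and compact $L\subset U_{in}$, the set $\{h_i:L\subset G_{in}(h_i)\}$ contains a dense open subset of $H_i$.*

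*Then every nonempty open subset of $H$ contains a point $h$ for which some $x\in S(h)$ satisfies*

$$x\in U_{in}\ \Longrightarrow\ x\in G_{in}(h_i),\qquad\forall i\in I,\ \forall n\in N_i.\tag{2}$$

*Proof* A box is a product $B=\prod_iB_i$ of nonempty sets $B_i\subset H_i$. Let $A\subset Z$ be closed. We call the pair $(A,B)$ *essential* if $A\cap S(h)\ne\emptyset$ for all $h\in B$. We say that it *settles* $(i,n)$ if

$$A\cap U_{in}\subset G_{in}(h_i),\qquad\forall h_i\in B_i.$$

Both properties are kept when $B$ is shrunk, and the second is kept when $A$ is shrunk. Note that $S$ has closed graph.

*Step 1. Let $(A,B)$ be essential, let $B_i$ be open, and let $n\in N_i$. Then some essential pair $(A',B')$ with $A'\subset A$ and $B'\subset B$ settles $(i,n)$. It can be chosen so that each $B'_j$ is relatively open in $B_j$, and $B_j'=B_j$ for all but finitely many $j$.*

If $(A\setminus U_{in},B)$ is essential, we take this pair. Otherwise, there is $h^0\in B$ such that the compact set $A\cap S(h^0)$ lies in $U_{in}$. Choose an open set $O$ with

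$$A\cap S(h^0)\subset O\subset\operatorname{cl}O\subset U_{in}.$$

Since $A\setminus O$ is compact and $S$ has closed graph, the points $h$ for which $S(h)$ meets $A\setminus O$ form a closed set. Hence $h^0$ has a basic open neighborhood $W=\prod_jW_j$ such that $A\cap S(h)\subset O$ for all $h\in W$.

Put $A':=A\cap\operatorname{cl}O$. Then $(A',B\cap W)$ is essential. The nonempty open set $B_i\cap W_i$ meets the dense open set given by (ii) for $L=A'$. Replacing the $i$-th factor of $B\cap W$ by this intersection gives $B'$.

*Step 2. A maximal triple.* Fix a nonempty basic open box $B^0$ inside the given open subset of $H$. Call a triple $(J,A,B)$, with $J\subset I$, *admissible* if

- $(A,B)$ is essential and $B\subset B^0$;
- for $i\in J$, the set $B_i$ is a singleton, and $(A,B)$ settles $(i,n)$ for all $n\in N_i$;
- for $i\notin J$, we have $B_i=B_i^0$.

By (i), $(\emptyset,Z,B^0)$ is admissible. Order the admissible triples so that $J$ increases while $A$ and $B$ decrease. Given a nonempty chain, take the union of its sets $J$, the intersection of its sets $A$, and the intersection of its boxes. The last intersection is a box of the required form. For $h$ in it, the sets $A\cap S(h)$ form a chain of nonempty compact sets, so they have a common point. Thus the chain has an admissible upper bound. By Zorn's lemma, there is a maximal admissible triple $(J,A,B)$.

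*Step 3. We have $J=I$.* Suppose that $i_0\notin J$. Enumerate each $N_i$, and put $M_0:=\{i_0\}$. We shrink $(A,B)$ in rounds $k=0,1,2,\dots$, where round $k$ uses a finite set $M_k\subset I\setminus J$.

In round $k$, take in turn each $i\in M_k$ for which $N_i$ still has an untreated element. Treat the first such element $n$ by applying Step 1 to the current pair and to $(i,n)$. If $n$ is the last element of $N_i$, replace the resulting $i$-th factor by a singleton contained in it. Otherwise, replace this factor by a nonempty open set of diameter at most $2^{-k}$ whose closure lies in it. At the end of the round, let $(A^k,B^k)$ be the current pair. Let $M_{k+1}$ consist of $M_k$ and the finitely many indices whose factors have changed.

Factors with index in $J$ are singletons and never change. A factor with index $i\notin J$ stays open until all of $N_i$ has been treated. Hence Step 1 applies whenever it is used, and all pairs $(A^k,B^k)$ are essential.

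Put $M:=\bigcup_kM_k$. Every $(i,n)$ with $i\in M$ is treated in some round. For $i\in M$, the set $\bigcap_kB_i^k$ is a singleton. This is clear if $N_i$ is finite, and it follows from completeness otherwise. For $i\notin M$, the $i$-th factor has never changed. So $B^\infty:=\bigcap_kB^k$ is a box. For $h\in B^\infty$, the compact sets $A^k\cap S(h)$ are nonempty and decreasing. Therefore

$$\Big(J\cup M,\ \bigcap_kA^k,\ B^\infty\Big)$$

is admissible, which contradicts maximality.

Thus $J=I$ and $B=\{h\}$ for some $h\in B^0$. The set $A\cap S(h)$ is nonempty, and each of its points satisfies (2). □

**Remark 3.1** Sets that keep a solution under all perturbations, and the use of Baire's and Zorn's arguments to find them, go back to Fort [22] and Kinoshita [23]. The additional point here is that Step 1 restricts only finitely many factors. A countable set of indices can then be settled completely, while the other indices keep all their freedom.

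The first application is a fixed point theorem. The partitions of unity in its proof are used as in [24].

**Theorem 3.2** *For each $i\in I$, let $\Phi_i:K\rightrightarrows K_i$ have open lower sections and convex, possibly empty, values. Then there exists $x\in K$ such that, for each $i\in I$, either $\Phi_i(x)=\emptyset$ or $x_i\in\Phi_i(x)$.*

*Proof* Let $H_i$ be the set of families $\varphi=(\varphi_\eta)_{\eta\in K_i}$ of continuous nonnegative functions on $K$ such that only finitely many of them are nonzero, and $\varphi_\eta(x)=0$ whenever $\eta\notin\Phi_i(x)$. Give $H_i$ the metric $d(\varphi,\varphi'):=\sum_\eta\|\varphi_\eta-\varphi'_\eta\|_\infty$. Define

$$v_i(\varphi,x):=\sum_\eta\varphi_\eta(x)(\eta-x_i),\qquad S_i(\varphi):=\{x\in K:v_i(\varphi,x)=0\}.$$

The set $K_i-K_i$ is convex and symmetric, so

$$v_i(\varphi',x)-v_i(\varphi,x)\in d(\varphi,\varphi')(K_i-K_i).$$

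As $K_i-K_i$ is also bounded, $v_i$ is jointly continuous. Hence $S_i$ has closed graph.

By compactness, it suffices to check condition (i) of Theorem 3.1 for a finite set $J\subset I$ and families $\varphi^i\in H_i$, $i\in J$. For $i\in J$, take a polytope $\Delta_i\subset K_i$ containing every $\eta$ with $\varphi^i_\eta\ne0$. Fix the coordinates outside $J$. By Brouwer's theorem, the self-map of $\prod_{i\in J}\Delta_i$ with components

$$\frac{x_i+\sum_\eta\varphi^i_\eta(x)\eta}{1+\sum_\eta\varphi^i_\eta(x)}$$

has a fixed point. This gives a point of $\bigcap_{i\in J}S_i(\varphi^i)$.

Let $N_i=\{1\}$, $U_{i1}:=\operatorname{dom}\Phi_i$ and $G_{i1}(\varphi):=\{x:\sum_\eta\varphi_\eta(x)>0\}$. A compact set $L\subset U_{i1}$ is covered by finitely many lower sections. So there is $\psi\in H_i$ with $\sum_\eta\psi_\eta=1$ on $L$. The set $\{\varphi:L\subset G_{i1}(\varphi)\}$ is open, and it contains $\varphi+t\psi$ for all $\varphi\in H_i$ and $t>0$. Hence condition (ii) holds.

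Theorem 3.1 now gives families $\varphi^i$ and a point $x$. If $\Phi_i(x)\ne\emptyset$, then $\sum_\eta\varphi^i_\eta(x)>0$ and $v_i(\varphi^i,x)=0$. Thus $x_i$ is a convex combination of points of $\Phi_i(x)$. □

**Remark 3.2** If $x_i\notin\Phi_i(x)$ for all $x$ and $i$, Theorem 3.2 is a known result on maximal elements [15]. If all values are nonempty, it is a known collective fixed point theorem [16]. Theorem 3.2 contains both, and it assumes no countability, metrizability, paracompactness of $\operatorname{dom}\Phi_i$, or local convexity.

We next treat arbitrary families of scalar criteria.

**Proposition 3.1** *For each $i\in I$, let $\mathcal F_i$ be a set of bounded functions $f:K\times K_i\to\mathbb R$ such that*

$$f(\cdot,\eta)\text{ is upper semicontinuous},\quad f(x,\cdot)\text{ is convex},\quad f(x,x_i)\ge0\tag{3}$$

*for all $x\in K$ and $\eta\in K_i$. Assume, for each $i$, that either $K_i$ is metrizable and all $f\in\mathcal F_i$ are jointly upper semicontinuous, or $K_i$ is a polytope. Let $E$ be the set of all $x\in K$ such that, for all $i\in I$ and $\eta\in K_i$,*

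$$\big[f(x,\eta)\le0,\ \forall f\in\mathcal F_i\big]\ \Longrightarrow\ \big[f(x,\eta)=0,\ \forall f\in\mathcal F_i\big].$$

*Then $E\neq\emptyset$. Moreover, for every $\bar\eta\in K$, there is $x\in\operatorname{cl}E$ with $f(x,\bar\eta_i)\ge0$ for all $i\in I$ and $f\in\mathcal F_i$.*

*Proof* We first find a countable family $N_i$ of subsets of $K_i$ with the following property.

(∗) If $f\in\mathcal F_i$ and $f(x,\eta)<0$, then there are $D\in N_i$ containing $\eta$ and an open set $O\ni x$ such that $\sup f(O\times D)<0$.

In the first case, a countable base of $K_i$ has this property. In the second case, let $K_i$ be the convex hull of $a_1,\dots,a_r$. Let $N_i$ consist of the polytopes spanned by rational convex combinations of these points. Write $\eta=\sum_j\lambda_ja_j$, and let $\Lambda$ be the face of the standard simplex with $\lambda\in\operatorname{ri}\Lambda$. The function $\mu\mapsto f(x,\sum_j\mu_ja_j)$ is convex, hence continuous on $\operatorname{ri}\Lambda$. So it is negative at finitely many rational points of $\Lambda$ whose convex hull contains $\lambda$. Let $d_1,\dots,d_s$ be the corresponding points of $K_i$. There are $\delta>0$ and an open set $O\ni x$ on which all functions $f(\cdot,d_j)$ are at most $-\delta$. By convexity, (∗) holds with $D$ equal to the convex hull of $d_1,\dots,d_s$.

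Now put

$$R_i:=\{(x,\eta)\in K\times K_i:f(x,\eta)\le0,\ \forall f\in\mathcal F_i\}.$$

Let $H_i$ be the set of all bounded functions on $K\times K_i$ that satisfy (3) and are nonpositive on $R_i$. It is a convex cone containing $\mathcal F_i$, and it is complete in the supremum norm. It is also stable under multiplication by continuous nonnegative functions of $x$. Define

$$S_i(h_i):=\{x\in K:h_i(x,\eta)\ge0,\ \forall\eta\in K_i\}.$$

For fixed $\eta$, the function $(h_i,x)\mapsto h_i(x,\eta)$ is upper semicontinuous. So $S_i$ has closed graph.

Given $h\in\prod_iH_i$, apply Theorem 3.2 to $\Phi_i(x):=\{\eta:h_i(x,\eta)<0\}$. Since $x_i\notin\Phi_i(x)$ by (3), we obtain a point of $S(h)$. This is condition (i) of Theorem 3.1.

For $D\in N_i$, let $U_{iD}$ be the union of all open sets $O$ such that $\sup f(O\times D)<0$ for some $f\in\mathcal F_i$. Put

$$G_{iD}(h_i):=\{x\in K:h_i(x,\eta)<0\text{ for all }\eta\in D\text{ with }(x,\eta)\in R_i\}.$$

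A compact set $L\subset U_{iD}$ is covered by finitely many of these sets $O$. Let $g\in H_i$ be the sum of the corresponding functions $f$. All summands are nonpositive on $R_i$, so the supremum of $g$ over $R_i\cap(L\times D)$ is negative (with $\sup\emptyset=-\infty$). The members of $H_i$ with this property form an open set, which contains $h_i+tg$ for all $h_i\in H_i$ and $t>0$. This proves condition (ii).

By Theorem 3.1, for a dense set of points $h$ there is $x\in S(h)$ satisfying (2). Such an $x$ lies in $E$. Otherwise, we would have $(x,\eta)\in R_i$ and $f(x,\eta)<0$ for some $i$, $\eta$ and $f\in\mathcal F_i$. By (∗), $x\in U_{iD}$ for some $D\ni\eta$. Then (2) gives $h_i(x,\eta)<0$, contrary to $x\in S_i(h_i)$. We have shown that

$$\{h:S(h)\cap E\ne\emptyset\}\text{ is dense in }\textstyle\prod_iH_i.\tag{4}$$

In particular, $E\ne\emptyset$.

Suppose that the last assertion fails for some $\bar\eta$. By compactness, there are $\delta>0$, indices $i_k$ and functions $f_k\in\mathcal F_{i_k}$, $k=1,\dots,m$, such that the open sets

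$$O_k:=\{x:f_k(x,\bar\eta_{i_k})<-\delta\}$$

cover $\operatorname{cl}E$. Choose continuous functions $\varphi_k\ge0$ on $K$ that vanish outside $O_k$ and have sum 1 on $\operatorname{cl}E$. For $i\in J:=\{i_1,\dots,i_m\}$, put $h_i^0:=\sum_{k:\,i_k=i}\varphi_kf_k\in H_i$. By (4), there are $h$ and $x\in S(h)\cap E$ with $\|h_i-h_i^0\|_\infty<\delta/m$ for all $i\in J$. Then

$$0\le\sum_{i\in J}h_i(x,\bar\eta_i)<\delta+\sum_{k=1}^m\varphi_k(x)f_k(x,\bar\eta_{i_k})\le0,$$

which is impossible. □

We can now prove the existence result for Problem (S-BSOP).

**Theorem 3.3** *Let the following conditions hold for each $i\in I$.*

(i) *$F_1^i$ is compact-valued, and all sets $F_1^i(x,\eta)-C_i$ are convex.*

(ii) *For all $x\in K$, the map $F_1^i(x,\cdot)$ is $u$-convex, the map $F_2^i(x,\cdot)$ is $u$-concave, and $F_2^i(x,x_i)\le^uF_1^i(x,x_i)$.*

(iii) *One of the following holds:*

&emsp;(iii)₁ *$K_i$ is metrizable, $F_1^i$ is $(-C_i)$-usc on $K\times K_i$, and $F_2^i$ is $(-C_i)$-lsc on $K\times K_i$;*

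&emsp;(iii)₂ *$K_i$ is a polytope and, for each $\eta\in K_i$, $F_1^i(\cdot,\eta)$ is $(-C_i)$-usc and $F_2^i(\cdot,\eta)$ is $(-C_i)$-lsc on $K$.*

*Then Problem (S-BSOP) has a solution. Moreover, for every $\bar\eta\in K$, there exists $x\in\operatorname{cl}\mathrm{Sol}$ such that*

$$F_2^i(x,\bar\eta_i)\le^uF_1^i(x,\bar\eta_i),\qquad\forall i\in I.\tag{5}$$

*Proof* Let $\mathcal F_i$ consist of the real-valued functions

$$f_\ell(x,\eta):=\max\big\{-1,\ \sup\ell(F_1^i(x,\eta))-\sup\ell(F_2^i(x,\eta))\big\},\qquad\ell\in C_i^+.$$

By Lemma 2.1, they satisfy (3). Under (iii)₁, they are jointly upper semicontinuous, hence bounded. Under (iii)₂, they are bounded in $x$ at each vertex of $K_i$, hence bounded by convexity. So Proposition 3.1 applies.

By (i), the set $F_1^i(x,\eta)-C_i$ is closed and convex. Lemma 2.1 therefore gives

$$F_1^i(x,\eta)\le^uF_2^i(x,\eta)\ \Longrightarrow\ \big[f_\ell(x,\eta)\le0,\ \forall\ell\in C_i^+\big],$$

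$$\big[f_\ell(x,\eta)\ge0,\ \forall\ell\in C_i^+\big]\ \Longrightarrow\ F_2^i(x,\eta)\le^uF_1^i(x,\eta).$$

These implications show that $E\subset\mathrm{Sol}$. The second one, together with the last assertion of Proposition 3.1, yields (5). □

**Remark 3.3** If $I$ is countable, then $K$ is metrizable. In that case, Lindelöf's theorem reduces each $\mathcal F_i$ to a countable family, and a fixed weighted sum gives existence. The main content of Theorem 3.3 is that this countability is not needed. The theorem does not contain Theorem 3.1 of [7], which allows noncompact sets and uses another convexity condition.

**Remark 3.4** For a set optimization problem, where $F_1(x,\eta)=F(\eta)$ and $F_2(x,\eta)=F(x)$, condition (5) reads $F(x)\le^uF(\bar\eta)$. This is the inequality of the domination property, and Theorem 3.3 carries it over to problems without transitivity. The argument of [7] finds one $x$ satisfying (5) for all $\bar\eta$ in an auxiliary set, whereas here $x$ depends on $\bar\eta$. The perturbation of weights behind (4) and (5) is in the spirit of the Arrow–Barankin–Blackwell theorem [25].

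The first example shows that Theorem 3.3 cannot be obtained by selecting efficient replies and applying Kakutani's theorem, even for bilinear data.

**Example 3.1** Let $I$ be the disjoint union of $\{0\}$ and two uncountable sets $I_+$ and $I_-$. Let all $K_i=[0,1]$. Let $Y_0=\mathbb R^{I_+\cup I_-}$, with the product topology and the nonnegative cone, and let $F_2^0\equiv\{0\}$. Let $F_1^0(x,\eta)$ be the single vector with components

$$x_j(x_0-\eta)\quad(j\in I_+),\qquad x_j(\eta-x_0)\quad(j\in I_-).$$

These data satisfy the conditions of Theorem 3.3 for $i=0$. For $z\in[0,1]^{I_+\cup I_-}$, let $\beta(z)$ be the set of all $x_0$ such that $(x_0,z)$ satisfies (1) for $i=0$ and all $\eta$. At the unit vectors, $\beta(e_j)=\{1\}$ for $j\in I_+$, and $\beta(e_j)=\{0\}$ for $j\in I_-$.

Suppose that $\beta$ contains a usc map $\gamma$ with nonempty values. Then the sets $\{z:\gamma(z)\subset\,]\frac12,1]\}$ and $\{z:\gamma(z)\subset[0,\frac12[\,\}$ are open and disjoint. Each $e_j$ has a basic neighborhood inside the appropriate one, restricting only a finite set $T_j$ of coordinates. Take a countably infinite set $I'\subset I_+$, then $k\in I_-\setminus\bigcup_{j\in I'}T_j$, and then $j\in I'\setminus T_k$. The point $e_j+e_k$ lies in both open sets, a contradiction.

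In particular, there is no continuous scalar cost on $K$ whose minimizers in $x_0$ are always efficient replies.

The second example shows that the passage from countably many criteria to all criteria can fail. It also shows that the polytope in (iii)₂ cannot be replaced by an arbitrary compact convex set.

**Example 3.2** Let $I$ be a singleton, let $\Gamma$ be uncountable, and let $K$ be the closed unit ball of $\ell_2(\Gamma)$ with the weak topology. Put $Q:=\{c\in K:c\ge0,\ \|c\|\le\frac12\}$, $Y=\mathbb R^Q$, $C=\mathbb R^Q_+$ and $F_2\equiv\{0\}$. Let $F_1(x,\eta)$ be the single vector with components

$$f_c(x,\eta):=\langle x-c,\eta-x\rangle,\qquad c\in Q.$$

Each $f_c$ is weakly upper semicontinuous in $x$, is affine in $\eta$, and vanishes on the diagonal. For countably many components, the Ky Fan inequality applied to a sum with positive summable weights gives an efficient solution.

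The full problem has no solution. If $x\notin Q$ and $\eta$ is the projection of $x$ onto $Q$, then $f_c(x,\eta)\le-\|x-\eta\|^2<0$ for all $c$. If $x\in Q$, choose $\gamma\in\Gamma$ with $x_\gamma=0$, and put $\eta=x+\frac12e_\gamma$. Then $f_c(x,\eta)=-\frac12c_\gamma\le0$ for all $c$, and the inequality is strict for $c=\frac12e_\gamma$.

The closure in Theorem 3.3 cannot be omitted.

**Example 3.3** Let $I$ be a singleton, $K=[-1,1]$, $C=\mathbb R^2_+$, $F_2\equiv\{0\}$ and $F_1(x,\eta)=\{(x(\eta-x),\,x-\eta)\}$. Then $\mathrm{Sol}=\,]0,1]$. For $\bar\eta=0$, condition (5) says that $(-x^2,x)\in\mathbb R^2_+$, which holds only for $x=0$.

We turn to consequences, beginning with systems of set optimization problems. We write $(\eta,x_{-i})$ for the point obtained from $x$ by replacing $x_i$ with $\eta$.

**Corollary 3.1** *For each $i\in I$, let $K_i$ be metrizable, and let $F^i:K\rightrightarrows Y_i$ be usc and lsc with nonempty compact convex values. Let $\preceq_i$ be either $\le^u$ or $\le^l$. Assume that*

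$$F^i(t\eta_1+(1-t)\eta_2,x_{-i})\preceq_i tF^i(\eta_1,x_{-i})+(1-t)F^i(\eta_2,x_{-i})$$

*for all $x\in K$, $\eta_1,\eta_2\in K_i$ and $t\in\,]0,1[$. Then there is $x\in K$ such that, for all $i\in I$ and $\eta\in K_i$, the relation $F^i(\eta,x_{-i})\preceq_iF^i(x)$ implies $F^i(x)\preceq_iF^i(\eta,x_{-i})$.*

*Proof* Apply Theorem 3.3. For $\le^u$, take $F_1^i(x,\eta)=F^i(\eta,x_{-i})$ and $F_2^i(x,\eta)=F^i(x)$. For $\le^l$, take $F_1^i(x,\eta)=-F^i(x)$ and $F_2^i(x,\eta)=-F^i(\eta,x_{-i})$. □

The next result concerns systems of vector Ky Fan inequalities with efficient solutions.

**Corollary 3.2** *For each $i\in I$, let $K_i$ be metrizable, let $C_i$ be pointed, and let $F^i:K\times K_i\rightrightarrows Y_i$ be $(-C_i)$-lsc with nonempty values. Assume that $F^i(x,\cdot)$ is $u$-concave and $F^i(x,x_i)\subset-C_i$ for all $x\in K$. Then there is $x\in K$ such that*

$$F^i(x,\eta)\cap(C_i\setminus\{0\})=\emptyset,\qquad\forall i\in I,\ \forall\eta\in K_i.$$

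*Proof* Apply Theorem 3.3 with $F_1^i\equiv\{0\}$ and $F_2^i=F^i$. If $y\in F^i(x,\eta)\cap C_i$ at a solution $x$, then $\{0\}\le^uF^i(x,\eta)$. By (1), $F^i(x,\eta)\subset-C_i$, and so $y=0$. □

**Corollary 3.3** *Let each player $i\in I$ have a nonempty compact metric action set $A_i$ and an arbitrary set $\mathcal U_i$ of continuous payoff functions on $\prod_jA_j$. Then there is a profile of mixed strategies at which no player $i$ can raise the expectation of one member of $\mathcal U_i$ without lowering that of another.*

*Proof* Let $K_i$ be the set of Borel probability measures on $A_i$, with the weak\* topology. It is compact, convex and metrizable. For $u\in\mathcal U_i$, let $\hat u(x)$ be the integral of $u$ against the product of the measures $x_j$. By the Stone–Weierstrass theorem, $u$ is a uniform limit of finite sums of finite products of continuous functions of one coordinate. Hence $\hat u$ is continuous on $K$. It is also affine in each coordinate. Apply Proposition 3.1 to the functions $\hat u(x)-\hat u(\eta,x_{-i})$. □

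**Remark 3.5** For finite action sets, Corollary 3.3 contains the existence theorem of Peleg [8], which has any set of players with one criterion each, and that of Shapley [11], which has finitely many players and criteria. Unlike [4–6], Corollary 3.2 uses no strongly monotonic function and no base. Unlike [9,10], it gives efficient rather than weak solutions.

Finally, we extend the lower semicontinuous form of the Gale–Mas-Colell theorem.

**Corollary 3.4** *For each $i\in I$, let $K_i\subset\mathbb R^{n_i}$, and let $\Phi_i:K\rightrightarrows K_i$ be lsc with convex, possibly empty, values. Then there is $x\in K$ such that, for each $i\in I$, either $\Phi_i(x)=\emptyset$ or $x_i\in\operatorname{ri}\Phi_i(x)$.*

*Proof* Define the convex cones

$$T_i(x):=\{0\}\cup\{t(v-x_i):t\ge0,\ v\in\operatorname{cl}\Phi_i(x)\}.$$

Let $\mathcal F_i$ consist of the functions $\langle p(x),x_i-\eta\rangle$, where $p$ is a continuous selection of $T_i$ on $K$.

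If $v\in\operatorname{cl}\Phi_i(x^0)$, then some such $p$ satisfies $p(x^0)=v-x_i^0$. Indeed, $x^0$ has a compact neighborhood $L$ in the open set $\operatorname{dom}\Phi_i$. Lemma 2.2 gives a continuous selection $\sigma$ of $\operatorname{cl}\Phi_i$ on $L$ with $\sigma(x^0)=v$. Multiply $\sigma(x)-x_i$ by a continuous nonnegative function that equals 1 at $x^0$ and is supported in the interior of $L$, and extend the product by zero.

By Proposition 3.1, there is $x\in E$. Suppose that $\Phi_i(x)\ne\emptyset$ and $x_i\notin\operatorname{ri}\Phi_i(x)$. By proper separation, the cone $T:=T_i(x)$ differs from its linear span $V$. Put

$$T^*:=\{q\in V:\langle q,w\rangle\ge0,\ \forall w\in T\}.$$

If $T^*$ missed $\operatorname{ri}T$, separation in $V$ would give a vector $q\ne0$ such that $\langle q,\cdot\rangle$ is nonnegative on $T$ and nonpositive on $T^*$. Then $q\in T^*$ and $\|q\|^2\le0$, which is absurd. So there is $d\in T^*\cap\operatorname{ri}T$, and $d\ne0$ because $T\ne V$.

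After rescaling, $d=\eta-x_i$ with $\eta\in\operatorname{cl}\Phi_i(x)$. Then $f(x,\eta)\le0$ for all $f\in\mathcal F_i$. For a selection with $p(x)=d$, we get $f(x,\eta)=-\|d\|^2<0$. This contradicts $x\in E$. □

**Remark 3.6** The theorem of [14] concerns a finite set $I$. The theorem of [17] allows any $I$, but it requires nonempty values and places $x_i$ only in their closed convex hulls.

## 4 Conclusions

Solutions in bifunction-set optimization are defined by implications, and implications are lost in the usual passage to the limit. Theorem 3.1 preserves them for any number of subproblems, provided that each subproblem contributes countably many implications and can be perturbed independently of the others. It combines a maximality argument, as in set optimization, with the intersection properties supplied by fixed point theory.

This gives the Gale–Mas-Colell alternative on arbitrary products of compact convex sets (Theorem 3.2 and Corollary 3.4). Under the conditions of Theorem 3.3, it also gives solutions of arbitrary systems of bifunction-set problems, and a domination property for the closure of their solution set, for all closed convex ordering cones. The method uses the metrizability of the individual decision sets, although not that of their product. Noncompact decision sets, and jointly continuous data on a nonmetrizable individual decision set, are not treated here.

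## References

1. Kuroiwa, D.: Existence theorems of set optimization with set-valued maps. J. Inf. Optim. Sci. **24**, 73–84 (2003)
2. Hernández, E., Rodríguez-Marín, L.: Existence theorems for set optimization problems. Nonlinear Anal. **67**, 1726–1736 (2007)
3. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
4. Fu, J.Y.: Stampacchia generalized vector quasiequilibrium problems and vector saddle points. J. Optim. Theory Appl. **128**, 605–619 (2006)
5. Minh, N.B., Tuan, L.A., Sach, P.H.: Efficiency in vector quasi-equilibrium problems and applications. Positivity **18** (2014)
6. Fu, J.Y., Wang, S.H., Huang, Z.D.: New type of generalized vector quasiequilibrium problem. J. Optim. Theory Appl. **135**, 643–652 (2007)
7. Sach, P.H.: Solution existence in bifunction-set optimization. J. Optim. Theory Appl. **176**, 1–16 (2018)
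8. Peleg, B.: Equilibrium points for games with infinitely many players. J. Lond. Math. Soc. **44**, 292–294 (1969)
9. Ansari, Q.H., Schaible, S., Yao, J.C.: System of vector equilibrium problems and its applications. J. Optim. Theory Appl. **107**, 547–557 (2000)
10. Ansari, Q.H., Schaible, S., Yao, J.C.: The system of generalized vector equilibrium problems with applications. J. Glob. Optim. **22**, 3–16 (2002)
11. Shapley, L.S.: Equilibrium points in games with vector payoffs. Nav. Res. Logist. Q. **6**, 57–61 (1959)
12. Bade, S.: Nash equilibrium in games with incomplete preferences. Econ. Theory **26**, 309–332 (2005)
13. Shiraishi, Y., Kuroiwa, D.: Existence of Pareto equilibria for multiobjective games without compactness. Mem. Grad. Sci. Eng. Shimane Univ. Ser. B **46**, 15–21 (2013)
14. Gale, D., Mas-Colell, A.: An equilibrium existence theorem for a general model without ordered preferences. J. Math. Econ. **2**, 9–15 (1975); corrections, **6**, 297–298 (1979)
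15. Toussaint, S.: On the existence of equilibria in economies with infinitely many commodities and without ordered preferences. J. Econ. Theory **33**, 98–115 (1984)
16. Ansari, Q.H., Yao, J.C.: A fixed point theorem and its applications to a system of variational inequalities. Bull. Aust. Math. Soc. **59**, 433–442 (1999)
17. Wu, X.: A new fixed point theorem and its applications. Proc. Am. Math. Soc. **125**, 1779–1783 (1997)
18. Yannelis, N.C., Prabhakar, N.D.: Existence of maximal elements and equilibria in linear topological spaces. J. Math. Econ. **12**, 233–245 (1983)
19. He, W., Yannelis, N.C.: Equilibria with discontinuous preferences: new fixed point theorems. J. Math. Anal. Appl. **450**, 1421–1433 (2017)
20. Luc, D.T.: Theory of Vector Optimization. Springer, Berlin (1989)
21. Michael, E.: Continuous selections I. Ann. Math. **63**, 361–382 (1956)
22. Fort, M.K.: Essential and non essential fixed points. Am. J. Math. **72**, 315–322 (1950)
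23. Kinoshita, S.: On essential components of the set of fixed points. Osaka Math. J. **4**, 19–22 (1952)
24. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
25. Arrow, K.J., Barankin, E.W., Blackwell, D.: Admissible points of convex sets. In: Kuhn, H.W., Tucker, A.W. (eds.) Contributions to the Theory of Games II, pp. 87–91. Princeton University Press, Princeton (1953)
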